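# Zoom-linear-project flows approximate the Fisher-Bingham family at all scales, with a depth threshold at half the dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Zoom-linear-project (ZLP) flows were proposed as tractable counterparts of the Fisher-Bingham (FB) and angular Gaussian (AG) distributions on the sphere $S^{D-1}$. We determine, to leading order in $D$, how many layers they need to approximate these families in total variation, with no restriction on the size of the flow parameters. For every $D\ge3$, at most $D/2+C(\varepsilon)$ layers approximate every FB distribution to accuracy $\varepsilon$, whatever its concentration. The factor $1/2$ is sharp: as $D\to\infty$ and then $\varepsilon\to0$, the least sufficient depth is $(\frac12-\Theta(\varepsilon))D$. With $o(D)$ layers the worst-case error tends to one. The AG family, in contrast, needs only $C(\varepsilon)$ layers in every dimension. For FB distributions with no dominant eigenvalue we also find the exact limiting worst-case error at every ratio of depth to dimension. The constants $C(\varepsilon)$ are not explicit.

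## 1 Introduction

A conditional normalizing flow uses one architecture for a whole family of targets. In directional astronomy these targets range from arcminute spots to the full sky [13]. The usual kind of universality theorem says little about this setting, because the depth it provides depends on the target and may diverge as the target concentrates.

Glüsenkamp [8] designed ZLP flows for such problems. They alternate linear maps, followed by projection to the sphere, with the "Fisher zoom", which carries the uniform law to a von Mises-Fisher law. He lists short compositions that resemble the members of the FB and AG families, and proves a Gaussian limit for the Kent-like one. The resemblance is qualitative. It leaves open whether any fixed depth covers these families to a given accuracy. The question is already nontrivial on $S^2$, where FB laws can concentrate on arbitrarily thin rings and arcs.

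We answer it in every dimension $D\geq 3$. The required depth is bounded independently of the concentration. Its dependence on $D$ separates the two families: it stays bounded for AG laws and has a threshold at $D/2$ for FB laws. The reason for the threshold is that one zoom moves points along a single direction, and a rank-one matrix has a symmetric part with one positive and one negative eigenvalue. Each layer can therefore treat one large and one small eigenvalue of the target.

Section 2 puts the targets in a standard form. Section 3 states the results, and the appendix proves them.

## 2 The Fisher-Bingham and angular Gaussian families in whitened form

Write $[x]=x/|x|$, let $Z$ be a standard Gaussian vector, and let $\|\cdot\|$ be the Hilbert-Schmidt norm. Up to a linear map, an AG law is the law of $[Z+c]$ for some $c\in\mathbb R^D$.

An FB law has density proportional to $\exp(b\cdot x-\frac12x^TAx)$ on the sphere. Adding a multiple of the identity to $A$ does not change it. Choose that multiple so that $A$ is positive definite and $X\sim\mathcal N(A^{-1}b,A^{-1})$ has $\mathbb E|X|^2=1$. This is possible because the expectation decreases continuously from $\infty$ to $0$. The FB law is then the law of $X$ given $|X|^2=1$.

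Write $X=A^{-1/2}(Z+c)$. For a positive multiple $\alpha$ of $A^{-1}$, put $a(z)=z^T\alpha z$, $\beta=\alpha c$, $\rho=\operatorname{tr}\alpha+a(c)$ and

$$q(z)=a(z+c)-\rho=z^T\alpha z+2\beta\cdot z-\operatorname{tr}\alpha. \tag{1}$$

Fix the multiple by $\operatorname{Var}q(Z)=2\|\alpha\|^2+4|\beta|^2=1$. Up to a linear map, the FB law is the law of $[Z+c]$ given $q(Z)=0$. Every normalized pair $(\alpha,c)$ with $\alpha$ positive definite occurs.

Let $\alpha_1\ge\dots\ge\alpha_D$ be the eigenvalues of $\alpha$. We call a sequence of FB laws **diffuse** if $\alpha_1\to0$. This does not limit the concentration: every von Mises-Fisher sequence with $D\to\infty$ is diffuse. The relevant spectral quantity is the spread left after removing $N$ eigenvalues from each end,

$$\theta_N(\alpha)=2\min_{s}\sum_{N<i\le D-N}(\alpha_i-s)^2\in[0,1].$$

We also use the function

$$\Psi(\theta)=\mathrm{TV}\big(\mathcal N(0,1),\mathcal N(0,1-\theta)\big),\qquad \mathrm{TV}(P,Q)=\sup_B|P(B)-Q(B)|.$$

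It increases continuously from $0$ to $1$, and $\Psi(\theta)\sim\theta/\sqrt{2\pi e}$ as $\theta\to0$.

## 3 The depth of ZLP flows on the sphere

Write $x=(x',x_D)$. The Fisher zoom $\Phi_\kappa$ preserves $[x']$. It acts on $x_D$ by the increasing map that takes its uniform marginal to its von Mises-Fisher marginal with concentration $\kappa\ge0$. An invertible matrix $A$ acts by $x\mapsto[Ax]$. A **ZLP flow of depth $N$** is a map

$$A_N\circ\Phi_{\kappa_N}\circ A_{N-1}\circ\dots\circ\Phi_{\kappa_1}\circ A_0 .$$

This is the generic flow of [8] followed by a last linear-project step. Negative determinants add no new densities, since a reflection of $x_1$ commutes with zooms and preserves the uniform law.

Let $e_N(P)$ be the infimum of the TV distance from $P$ to the image of the uniform law under such a flow. It is invariant under linear maps and nonincreasing in $N$.

### 3.1 "Norm shear" and "kink": two limits of one zoom

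Let $T$ be a $C^1$ diffeomorphism between open subsets of the sphere. We say that $T$ has **cost at most $m$** if, for each finite absolutely continuous measure $\mu$ on its domain, $T_\#\mu$ is a TV limit of images of $\mu$ under flows of depth $m$. We ignore closed null sets, and describe maps of the sphere by positively homogeneous maps of $\mathbb R^D$.

**Proposition 3.1 (Limits of one zoom).** For every matrix $B$ and all $\lambda_\pm>0$, the following maps have cost at most one:

- the norm shear $(x',x_D)\mapsto(x',x_D\pm|Bx'|)$;
- the kink $(x',x_D)\mapsto(x',\lambda_{\operatorname{sign}x_D}\,x_D)$.

The proof is in Appendix A. The norm shear follows a quadric exactly, so it can produce arbitrarily thin curved layers at fixed cost.

### 3.2 What $N$ zooms cannot change

**Proposition 3.2 (A surviving marginal).** For every flow of depth $N$ there is a subspace $V$ with $\dim V\le N$ and the following property. If $X$ is a sample from the flow and $\Pi$ is the orthogonal projection onto a nonzero subspace of $V^\perp$, then $[\Pi X]$ is the direction of a centered Gaussian vector.

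*Proof.* Up to a positive factor, a zoom changes only $x_D$. By induction the flow has the form $x\mapsto[Mx+\sum_{j\le N}g_j(x)\mu_j]$ almost everywhere, with $M=A_N\cdots A_0$ and fixed vectors $\mu_j$. Let $V$ be their span and take $x$ standard Gaussian. Then $[\Pi X]=[\Pi Mx]$. ∎

### 3.3 Combining the two: the threshold $D/2$

For diffuse targets, this marginal turns out to be the only obstruction, up to an arbitrarily small fraction of additional layers.

**Theorem 3.3 (The error in terms of the spectrum).** Consider a sequence of FB laws $P$ with $D\to\infty$, any sequence of depths $N$, and a fixed $\nu>0$.

(a) With an absolute constant $C$,
$$e_{N+\lceil\nu D\rceil}(P)\le C\,\theta_N(\alpha)+o(1).$$

(b) If the sequence is diffuse, then
$$e_N(P)\ge\Psi(\theta_{N+1}(\alpha))-o(1),\qquad e_{N+\lceil\nu D\rceil}(P)\le\Psi(\theta_N(\alpha))+o(1).$$

The proof is in Appendices C and E. For the main result, let $E(D,N)$ be the supremum of $e_N(P)$ over all FB laws on $S^{D-1}$, and set

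$$\vartheta(\gamma)=\frac{1-2\gamma}{1+2\sqrt{\gamma(1-\gamma)}},\qquad 0\le\gamma\le\tfrac12 .$$

**Theorem 3.4 (Depth of the two families).** For every $\varepsilon>0$ there is a finite $C(\varepsilon)$ such that, for all $D\ge3$:

(a) $E(D,N)\le\varepsilon$ whenever $N\ge D/2+C(\varepsilon)$.

(b) $e_N(P)\le\varepsilon$ for every AG law $P$ whenever $N\ge C(\varepsilon)$.

The coefficient of $D$ in (a) is optimal:

(c) If $D\to\infty$ and $N/D\to\gamma\in[0,\frac12]$, then, with an absolute constant $C$,
$$\Psi(\vartheta(\gamma))\le\liminf E(D,N)\le\limsup E(D,N)\le C(\tfrac12-\gamma).$$

(d) In the same limit, the largest value of $\limsup e_N(P)$ over diffuse sequences is exactly $\Psi(\vartheta(\gamma))$.

The proof is completed in Appendix F. Since $\vartheta(\gamma)\ge\frac12-\gamma$, the two sides of (c) agree up to a constant factor. This gives the depth $(\frac12-\Theta(\varepsilon))D$ stated in the abstract.

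| $N/D$ | 0 | 0.01 | 0.1 | 0.25 | 0.4 | 0.5 |
|---|---|---|---|---|---|---|
| $\Psi(\vartheta)$ | 1 | 0.39 | 0.17 | 0.075 | 0.026 | 0 |

*Table 1: Limiting worst-case error for diffuse FB laws. It is attained by Bingham laws with two distinct eigenvalues.*

## 4 Related work

Spline and exponential-map flows on spheres are developed in [15], and ZLP flows in [8]. Universality results for Euclidean flows include [1, 16, 17]. Our Lemma A.3 is a box construction of the kind used in [1, 16]. Such a construction gives a depth that depends on the target, so it does not by itself give Theorem 3.4(a), even for $D=3$.

Kong and Chaudhuri [11] use low rank to rule out exact transformations by shallow planar and Sylvester flows. Proposition 3.2 is an observation of the same type. Here it leads to an approximation bound that allows arbitrary linear layers and is matched by a construction. Koehler, Mehta and Risteski [10] exploit ill-conditioned layers to obtain universality without padding. We also compress coordinates to gain working space, and combine this with Bennett's method of computing and uncomputing [2].

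The description of FB laws through a Gaussian quadratic form is classical; see Kume and Wood [12]. Dryden [5] studies Gaussian approximations on high-dimensional spheres. Kent, Ganeiber and Mardia [9] use the central AG law as a rejection envelope for the Bingham law, and Power [14] shows that its worst acceptance probability has order $D^{-1/2}$. Central AG laws are the flows of depth zero. The function $\Psi$ appears in the work of Diaconis and Freedman [4] on marginals of conditioned sums. We also use the Carbery-Wright inequality [3] and standard eigenvalue inequalities [6, 7].

## 5 Summary and discussion

For a given dimension and accuracy, one ZLP architecture approximates the whole FB family, including its most concentrated members. This supports the use of these flows for targets of widely varying scale. In high dimension the two Gaussian families behave differently: projecting a Gaussian needs bounded depth, while conditioning it needs about $D/2$ layers in the worst case.

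The results concern expressive power in total variation. The lower bounds pass to Kullback-Leibler divergence by Pinsker's inequality, but we prove no upper bounds for it. The constructions use ill-conditioned matrices, and $C(\varepsilon)$ comes from compactness. We make no claim about training. We also do not know whether the exact curve in Theorem 3.4(d) holds without diffuseness.

# Appendix

Put $n=D-1$. Let $\varphi_k$ be the standard Gaussian density on $\mathbb R^k$, let $\varphi=\varphi_1$, and let $w_\delta(x)=\varphi(x/\delta)/\delta$. The Gaussian $L^2$ norm is $\|\cdot\|_2$. Asymptotic notation refers to a sequence of targets, and we pass to subsequences freely.

## A What a few zooms can do

Linear maps cost nothing, and costs add under composition. A bound on the cost survives a $C^1_{\rm loc}$ limit whenever the limit is a diffeomorphism onto its image. This follows by change of variables for continuous compactly supported densities, which are dense in $L^1$.

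Suppose $T$ has cost at most $m$, and $P,Q$ have densities $p,\tilde p$. Put $R=(\tilde p\circ T)\,|\det T'|/p$ on the domain of $T$, and $R=0$ elsewhere. Then $T_\#P$ and $Q$ have common mass $\mathbb E_P\min(1,R)$, so

$$e_{N+m}(Q)\le e_N(P)+\mathbb E_P(1-R)_+. \tag{2}$$

**Proof of Proposition 3.1.** The zoom acts on $r=x_D/|x'|$ by an increasing map $G_\kappa$. This map transports the density proportional to $(1+r^2)^{-D/2}$ to the one proportional to $(1+r^2)^{-D/2}\exp(\kappa r/\sqrt{1+r^2})$. Rescaling $r$ is free.

The function $G_\kappa(r)$ is jointly smooth, $G_0(r)=r$, and $\omega=G_\kappa(0)>0$ for $\kappa>0$. Hence $G_\kappa(\omega r)/\omega\to r+1$ in $C^1_{\rm loc}$ as $\kappa\to0$. This is the norm shear with $B=I$. Linear conjugation gives both signs and all Euclidean norms, and a further limit gives the seminorms $|Bx'|$.

Now fix $\kappa$. Comparing the tails of the two densities shows that $G_\kappa(r)/r$ and $G_\kappa'(r)$ tend to constants $c_\pm$ as $r\to\pm\infty$, with $c_+/c_-=e^{2\kappa/(D-1)}$. So $\omega G_\kappa(r/\omega)$ tends to a kink as $\omega\to0$. Varying $\kappa$, reflecting and rescaling give all kinks. ∎

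We now work in the chart $y\mapsto[(y,1)]$, $y\in\mathbb R^n$, and call its coordinates **registers**. Invertible affine maps are free. So is $y\mapsto y/(1-\ell(y))$ on $\{\ell<1\}$, for linear $\ell$. The standard Gaussian on the chart has $e_1=0$, since it is the TV limit of the von Mises-Fisher law dilated by $\sqrt\kappa$ (compare [8]).

**Lemma A.1 (Register operations).** In every dimension:

(a) Adding to one register a sum of squares of linear forms in the others costs at most 1. Adding any quadratic polynomial of the others costs at most 2. Adding the reciprocal of another, positive, register costs at most 1.

(b) An increasing piecewise linear bijection of one register with $m$ breakpoints costs at most $m$.

(c) For registers $x,\tau$, the map $x\mapsto\lambda(\tau)x+b(\tau)$ costs $O(m)$ if $\lambda>0$ and $b$ are step functions with $m$ steps.

*Proof.* For (a), use norm shears and let $M\to\infty$ in
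$$2M\big(\sqrt{M^2+|By|^2}-M\big)\to|By|^2,\qquad 2M\big(\sqrt{M^2y_j^2+1}-My_j\big)\to1/y_j.$$
Part (b) is a composition of kinks.

In (c), a jump of $b$ is a limit of ramps, each made from two shears by functions $|\tau-\tau_0|$. For a jump of $\lambda$, let $k$ be a kink at the jump point. The map $x\mapsto(k(\tau+\omega x)-k(\tau))/\omega$ takes three kinks, the last of which restores $\tau$. It tends to $x\mapsto k'(\tau)x$ as $\omega\to0$. ∎

**Lemma A.2 (Borrowed registers).** Let each of $g_1,\dots,g_L$ be either a quadratic polynomial in certain input registers and the earlier $g_j$, or the reciprocal of a positive earlier $g_j$. Let $T$ have cost at most $m$, use $L$ other registers as parameters, and leave these and the inputs unchanged. Then $T$ with $g_1,\dots,g_L$ substituted for the parameters has cost at most $m+4L$, wherever $T$ is $C^1$ near the substituted point. The $L$ registers keep their original contents.

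*Proof.* Multiply the $L$ registers by $\omega$. Add the successive expressions to them by Lemma A.1(a), apply $T$, and subtract the expressions in reverse order. Dividing by $\omega$ now restores the contents exactly. Let $\omega\to0$. ∎

**Lemma A.3 (Transport in a block).** Fix $r\ge2$, $\varepsilon>0$, finitely many disjoint intervals $I_j$, and absolutely continuous laws $P_j,Q_j$ on $\mathbb R^r$. There are bijections $T_j$ with $\mathrm{TV}(T_{j\#}P_j,Q_j)<\varepsilon$ such that the following have cost bounded independently of $D$: applying $T_j$ to a block of $r$ registers, and doing so only when another register lies in $I_j$.

*Proof.* Approximate $P_j$ by a finite mixture of uniform laws on grid boxes. Add step functions of $x_2,\dots,x_r$ to $x_1$, so that the boxes have disjoint $x_1$-projections. With $x_1$ as control, map their other sides to $[0,1]$. A piecewise linear map of $x_1$ now gives each box a length nearly equal to its mass and nearly closes the gaps. The result is close to the uniform law on the cube. Do the same for $Q_j$ and invert.

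Each operation can be chosen to be the identity where all $r$ registers are large. To make $T_j$ conditional, add $M$ to each of them when the control is outside $I_j$, apply $T_j$, subtract again, and let $M\to\infty$. ∎

In particular, **$e_N(P)\to0$ for each fixed absolutely continuous law $P$ on the sphere**. Indeed, a large norm shear moves almost all of $P$ into the chart, its inverse is a norm shear, and Lemma A.3 applies with $r=n$.

**Lemma A.4 (Steering).** Let $D\to\infty$. Consider the map
$$x_i\mapsto(1+\tau\Delta_i)x_i+\tau\ell_i\qquad(1\le i\le N),$$
where $\tau$ is a register and the $\ell_i$ are linear forms in registers other than $\tau,x_1,\dots,x_N$. Assume that $\sum\Delta_i^2=O(1)$, that each $\Delta_i$ is a multiple of $D^{-0.55}$, and that at least $D^{0.6}/2$ registers are not involved. Restrict $\tau$ to a bounded interval on which all $|\tau\Delta_i|\le\frac12$.

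Then this map, or its inverse, can be performed at cost $N+o(D)$. The only side effect is that one uninvolved register is multiplied by a function of $\tau$ that is uniformly $1+o(1)$.

*Proof.* Put $\lambda_i=1+\tau\Delta_i$. There are $O(D^{0.55})$ distinct functions $g_j$ among $\tau$, $1/\lambda_i$ and $\tau/\lambda_i$. Supply them, together with $g_*=\sum g_j^2$, by a single use of Lemma A.2. Let $L_j$ be linear forms in registers other than the one being changed. Adding $\sum_jg_jL_j$ then costs one zoom, because
$$\sum_j\big(Mg_j+L_j/(2M)\big)^2-M^2g_*\to\sum_jg_jL_j\qquad(M\to\infty).$$

Take an uninvolved register $x_0$ and scale its content to $r_0=\omega x_0$. For $i=1,\dots,N$ perform two additions.

1. Add $\lambda_ix_i+\tau\ell_i$ to register $i-1$. It then holds $x_i'=\lambda_ix_i+\tau\ell_i+r_{i-1}$.
2. Subtract $(x_i'-\tau\ell_i)/\lambda_i$ from register $i$. This leaves $r_i=-r_{i-1}/\lambda_i$.

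Addition 2 for $i$ and addition 1 for $i+1$ change the same register, and neither reads it. They merge, so $N+1$ zooms suffice. Permute the registers, divide $r_N$ by $\pm\omega$, and let $\omega\to0$. This gives the desired map, with $x_0$ replaced by $x_0/\prod\lambda_i$.

The function $\log\prod\lambda_i$ has Lipschitz constant $O(\sqrt D)$ in $\tau$. A step function with $O(D^{0.6})$ steps therefore cancels the product up to a factor $1+o(1)$, by Lemma A.1(c). The inverse map is obtained in the same way from the same $g_j$. ∎

In both applications $x_0$ is an independent standard Gaussian. The side effect then multiplies $R$ in (2) by $1+o_P(1)$, and we do not mention it again. Rounding arbitrary $\Delta_i$ to multiples of $D^{-0.55}$ changes them by $o(1)$ in $\ell^2$.

## B Gaussian quadratic forms

A **convex quadratic** will mean $q(z)=z^T\alpha z+2\beta\cdot z-\operatorname{tr}\alpha$ with $\alpha$ positive semidefinite. Let $f_q$ be the density of $q(Z)$. In an eigenbasis of $\alpha$,

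$$L(z)=\log\mathbb Ee^{zq}=\sum_j\left(\int_0^1\frac{2\alpha_j^2z^2s}{1-2\alpha_jsz}\,ds+\frac{2\beta_j^2z^2}{1-2\alpha_jz}\right). \tag{3}$$

This formula does not require convexity. It shows that if $\|\alpha\|_{\rm op}\to0$ and the variance converges, then $q(Z)$ is asymptotically normal, with convergence of moment generating functions.

We condition on $q=0$ in only two cases: $\alpha$ is positive definite, or $q$ has an independent nondegenerate Gaussian summand. In both, the conditional law is given by the coarea formula, with normalizing constant $f_q(0)$.

**Lemma B.1.** For convex quadratics with variance in $[\frac14,4]$, the following hold with absolute constants.

(a) On a fixed neighborhood of $0$, $f_q$ and its first two derivatives are bounded. Moreover $f_q(0)\ge1/C$. For any variance, $f_q(x)\le C/x$ for $x>0$.

(b) If $\|q-\tilde q\|_2\to0$, then $f_{\tilde q}(0)/f_q(0)\to1$.

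(c) If $F$ has degree at most two, Gaussian mean $0$ and variance at most $1$, then $\mathbb E[e^{|F|/C}\mid q=0]\le C$.

*Proof.* Scale to variance one. Let $\arg z=\psi\in[\frac\pi3,\frac\pi2]$ and $b\ge0$. The argument of $z^2/(1-bz)$ lies in $[2\psi,\pi+\psi]$. So every term of (3) has nonpositive real part in this sector, and on the rays $z=re^{\pm i\pi/3}$,
$$\operatorname{Re}L(z)\le-\frac{r^2}{4(1+2r)}.$$
If $q$ has a Gaussian summand, we may move the inversion integral
$$f_q(x)=\frac1{2\pi i}\int e^{L(z)-zx}\,dz$$
from the imaginary axis to these rays. There $|e^{-zx}|=e^{-rx/2}$. This bounds every derivative for $|x|\le\frac18$, and gives the scale-invariant bound $2/(\pi x)$ for $x>0$. The general case follows by letting an added Gaussian summand tend to zero.

Suppose $f_q(0)\to0$ along a sequence. If $\alpha_1\to0$, asymptotic normality and equicontinuity give $f_q(0)\to\varphi(0)$, a contradiction. Otherwise we may assume $\alpha_1\ge b>0$. The density of the summand $\alpha_1(Z_1^2-1)+2\beta_1Z_1$ is then bounded below on $[-b/2,M+1]$, for each fixed $M$. By the inequalities of Cantelli and Chebyshev, the remaining sum lies in $[-M,b/4]$ with probability bounded below when $M$ is large. So $f_q$ is bounded below near $0$, again a contradiction. This proves (a), and (b) follows by equicontinuity.

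For (c), tilt the Gaussian law by $e^{sF}$, with $|s|$ small. The new law is Gaussian, with mean $O(s)$ and covariance $\Sigma$ satisfying $\|\Sigma-I\|=O(s)$. Under it, $q$ is a convex quadratic of variance $1+O(s)$ plus a constant $O(s)$. Its density $f^{(s)}$ is therefore bounded at $0$. Now use, for both signs of $s$,

$$\mathbb E[e^{sF}\mid q=0]=\mathbb Ee^{sF}\;\frac{f^{(s)}(0)}{f_q(0)}. \tag{4}$$

∎

For a convex quadratic $q$ on $\mathbb R^n$ and $\delta>0$, the **shell law** $\mathrm{Sh}(q,\delta)$ has density
$$\varphi_n(y)\,w_\delta(q(y))/I(q,\delta),\qquad I(q,\delta)=\mathbb E\,w_\delta(q(Z)).$$
It is the law of $Z$ given $q(Z)+\delta G=0$, where $G$ is an independent standard Gaussian. Its *total variance* $\operatorname{Var}q+\delta^2$ will always lie in $[\frac14,4]$. Lemma B.1 then gives three facts, uniformly in $q,\delta,n$:

- Under the shell law, $q/\delta=O_P(1)$.
- Under the shell law, a polynomial of degree at most two equals its Gaussian mean plus $O_P(1)$ times its Gaussian standard deviation.
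- If $\operatorname{Var}q\ge\frac14$, then $I(q,\delta)=f_q(0)+O(\delta)$.

We also need a radial estimate. Suppose $|z|^2=k+O(\sqrt k)$ and $c\cdot z=O(|c|)$ in $\mathbb R^k$. If $\xi=|\lambda-1|(\sqrt k+|c|)$ is small, then

$$\log\frac{\lambda^k\varphi_k(\lambda(z+c)-c)}{\varphi_k(z)}=k\log\lambda-(\lambda-1)\,z\cdot(z+c)-\tfrac12(\lambda-1)^2|z+c|^2=O(\xi). \tag{5}$$

## C The lower bound in Theorem 3.3

We may assume $N+1<D/2$. Given a flow of depth $N$, choose a subspace $\mathcal E$ of dimension $k=D-N-1$ orthogonal to $c$ and to the space $V$ of Proposition 3.2. Let $\alpha_0$ be the traceless part of the compression of $\alpha$ to $\mathcal E$, and put $\theta=2\|\alpha_0\|^2\le1$.

By Cauchy interlacing [7], the eigenvalues of the compression satisfy $\alpha_{i+N+1}\le\alpha_i'\le\alpha_i$. Fix $s$ and an index $j$ with $N+1<j\le D-N-1$. If $\alpha_j>s$, then $\alpha'_{j-N-1}\ge\alpha_j$. If $\alpha_j<s$, then $\alpha'_j\le\alpha_j$. The indices so obtained are distinct, and hence $\theta\ge\theta_{N+1}(\alpha)$. We may assume that $\theta$ tends to a positive limit, also written $\theta$.

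For a traceless symmetric $M$ on $\mathcal E$, the statistic $S_M(x)=k\,x^TMx/|x|^2$ depends only on $[x]$. We evaluate it on the projection of a sample to $\mathcal E$.

*Under the target*, we may take $x$ to be the projection of $Z$ given $q=0$. Lemma B.1(c) gives $|x|^2/k\to1$ and $S_M=O_P(\|M\|)$. Apply (4) to $F=x^T\alpha_0x$. Both $\alpha$ and $\alpha_0$ tend to zero in operator norm, so under the tilted law $q$ tends to $\mathcal N(s\theta,1)$. By equicontinuity of the densities, the right side of (4) tends to $e^{s^2\theta/2}\varphi(s\theta)/\varphi(0)$ for small $s$. Therefore
$$S_{\alpha_0}\Rightarrow\mathcal N(0,\theta(1-\theta)).$$

*Under the flow*, we may take $x\sim\mathcal N(0,\Sigma)$ with $\operatorname{tr}\Sigma=k$. There are two cases.

Suppose $\|\Sigma-I\|\to\infty$, and let $M=(\Sigma-I)/\|\Sigma-I\|$. Then $\mathbb E\,x^TMx=\|\Sigma-I\|$. The Carbery-Wright inequality [3] states that $\mathbb P(|F|\le\epsilon\|F\|_2)\le C\sqrt\epsilon$ for every nonzero Gaussian polynomial $F$ of degree at most two. Since $|x|^2/k=O_P(1)$, it follows that $|S_M|\to\infty$ in probability. The TV distance tends to $1$.

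Suppose instead that $\|\Sigma-I\|$ is bounded. Then $|x|^2/k\to1$ and $\|\alpha_0(\Sigma-I)\|\to0$. So $x^T\alpha_0x$ has bounded mean and variance tending to $\theta$. By (3), $S_{\alpha_0}\Rightarrow\mathcal N(b,\theta)$ for some $b$. A symmetric interval has no more mass under $\mathcal N(b,\theta)$ than under $\mathcal N(0,\theta)$. Testing on such intervals gives $\liminf\mathrm{TV}\ge\Psi(\theta)$. ∎

## D Removing the scales

**Lemma D.1 (From shells to FB laws).** Let $P$ be a sequence of FB laws such that either

(i) $|c|/\sqrt D\to\infty$, or

(ii) $D\to\infty$ and $|c|\le D^{0.6}$.

There are shell laws $S=\mathrm{Sh}(q^\circ,\delta)$ with total variance tending to $1$ such that, uniformly in $N$,
$$e_{N+1}(P)\le e_N(S)+o(1),\qquad\theta_N(\alpha^\circ)\le\theta_N(\alpha)+o(1).$$
Here $\alpha^\circ$ is the matrix of $q^\circ$, and $\theta_N(\alpha^\circ)$ is formed in dimension $n$.

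*Proof.* Extend the density of the whitened target homogeneously with degree $-D$. Polar coordinates give

$$p(Y)=\frac{\lambda^D\varphi_D(\lambda Y-c)}{2\rho f_q(0)},\qquad\lambda=\sqrt{\rho/a(Y)}. \tag{6}$$

We choose a unit vector $e$, identify the chart with $e^\perp$, and let $q^\circ(y)=q(y)+a(e)$ there.

In case (i), take $e=c/|c|$ and $\delta=2\rho/|c|$. Then $|\alpha e|\le1/|c|$ and $a(e)\le\delta/(2|c|)$. Also $\delta-2\beta\cdot e=2\operatorname{tr}\alpha/|c|\to0$, because $\operatorname{tr}\alpha\le\sqrt D$.

In case (ii), take $e$ orthogonal to $c$ and $\beta$ in the span of the three lowest eigenvectors. Put $\delta=D^{-0.65}\operatorname{tr}\alpha$. Then $\delta\to0$ and $|\alpha e|\le\operatorname{tr}\alpha/(D-2)=o(\delta)$.

In both cases $|\alpha e|\to0$, $a(e)=o(\delta)$, and
$$\|q^\circ(y)+\delta G-q(y+Ge)\|_2\to0.$$
So the total variance tends to $1$, and $I(q^\circ,\delta)/f_q(0)\to1$. The bound on $\theta_N$ follows because sorted eigenvalues are 1-Lipschitz from the Hilbert-Schmidt norm to $\ell^2$ [6].

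Map $y$ to $Y=c+y+\zeta e$, where
$$\zeta=0\ \text{ in case (i)},\qquad\zeta=\frac{2\rho}\delta\left(\sqrt{a(c+y)/\rho}-1\right)\ \text{ in case (ii)}.$$
The homogeneous extension of this map is linear in case (i) and uses one norm shear in case (ii). Its absolute Jacobian is $2\rho/\delta$ in both. Hence the ratio in (2) is
$$R=(1+o(1))\,\frac{\lambda^D\varphi_D(\lambda Y-c)}{\varphi_n(y)\,\varphi(q^\circ(y)/\delta)}.$$

In case (i), $\lambda^{-2}=1+q(y)/\rho$. This gives $(\lambda-1)|c|=-q^\circ(y)/\delta+o_P(1)$, which is the $e$-component of $\lambda Y-c$. The remaining component is $\lambda y$. Since $|\lambda-1|\sqrt D=o_P(1)$, estimate (5) with center $0$ gives $R\to1$ in probability.

In case (ii), $\zeta=q^\circ(y)/\delta+o_P(1)$ and
$$a(Y)-\rho=q(y)+2\zeta\,\alpha e\cdot y+\zeta^2a(e)=O_P(\delta).$$
So $\lambda-1=O_P(D^{-0.65})$, and (5) with $z=y+\zeta e$ gives $R\to1$ in probability. ∎

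The next lemma is the reason that concentration does not affect the depth. It places no lower bound on $\delta$.

**Lemma D.2 (One zoom squeezes a shell).** For every $\varepsilon>0$ there is $\eta>0$ with the following property. If $\operatorname{Var}q\in[\frac12,2]$ and $0<\delta\le\delta'\le\eta\operatorname{tr}\alpha/\sqrt n$, then
$$e_{N+1}(\mathrm{Sh}(q,\delta))\le e_N(\mathrm{Sh}(q,\delta'))+\varepsilon.$$

*Proof.* The gauge function of the convex set $\{q\le0\}$ is
$$g(y)=\frac{\beta\cdot y+\sqrt{(\beta\cdot y)^2+a(y)\operatorname{tr}\alpha}}{\operatorname{tr}\alpha}.$$
It is a linear form plus a Euclidean seminorm. Put $\Lambda=\delta/\delta'$. The map $(y,h)\mapsto(y,\Lambda h+(1-\Lambda)g(y))$ therefore costs at most one. In the chart it is
$$y\mapsto\lambda y,\qquad\lambda=\frac1{\Lambda+(1-\Lambda)g(y)},$$
with Jacobian $\Lambda\lambda^{n+1}$.

For every $s$ we have $q(sy)=(sg-1)\big(s\,a(y)/g+\operatorname{tr}\alpha\big)$. Taking $s=1$ gives $|g-1|\le|q(y)|/\operatorname{tr}\alpha$. So $\lambda-1=O_P(\eta/\sqrt n)$ under $\mathrm{Sh}(q,\delta')$. Taking $s=\lambda$ and using $\lambda g-1=\Lambda\lambda(g-1)$ gives
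$$q(\lambda y)/\delta=(1+O(|\lambda-1|))\,q(y)/\delta'.$$
Since $\delta'\le\eta$, the normalizing constants have ratio $1+O(\eta)$. With (5), this gives $R=1+O_P(\eta)$. Apply (2). ∎

**Proposition D.3.** For each fixed $D\ge3$, $E(D,N)\to0$ as $N\to\infty$.

*Proof.* Otherwise there are FB laws $P_j$ with $e_j(P_j)\ge2\varepsilon>0$. Every fixed absolutely continuous law can be approximated, by Appendix A. It therefore suffices to reduce $P_j$, at bounded cost and with error at most $\varepsilon+o(1)$, to a TV-convergent sequence.

Suppose $c$ is bounded. Rescale $\alpha$ to trace one, which does not change $\lambda$ in (6), and let $(\alpha,c)$ converge. On the unit sphere the numerators in (6) are uniformly bounded. They converge almost everywhere to a positive function, so the laws converge in TV.

Suppose $|c|\to\infty$. Lemmas D.1 and D.2 reduce the problem to shell laws with $\delta\ge\eta\operatorname{tr}\alpha/\sqrt n$. If $\delta$ stays away from zero, we let all coefficients converge, and the laws converge in TV.

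If $\delta\to0$, then $\alpha/\delta$ is bounded, $2|\beta|\to1$ and $I(q,\delta)\to\varphi(0)$. Rotate $\beta$ to the first axis and write $y=(\delta x,y')$. The density of $(x,y')$ tends pointwise to $\varphi_{n-1}(y')\,\varphi(x+q_\infty(y'))$ for a quadratic polynomial $q_\infty$. This limit is a probability density, so Scheffé's lemma gives TV convergence. ∎

## E The upper bounds in Theorem 3.3

By Lemma D.1 it suffices to treat $\mathrm{Sh}(q,\delta)$ with $D\to\infty$ and total variance tending to $1$. We may take $\nu$ small, and we use $N+2\nu D+o(D)$ zooms. Fix an error tolerance $\varepsilon>0$, to be sent to zero at the end.

### Step 1: Spare registers

By Lemma D.2 we may assume

$$\delta\ge D^{-0.65}\operatorname{tr}\alpha. \tag{7}$$

Let $k=\lceil D^{0.6}\rceil$, and replace the $k+1$ lowest eigenvalues of $\alpha$ by zero. This changes $q$ in $L^2$ by $O(D^{-0.7}\operatorname{tr}\alpha)=o(\delta)$. By Lemma B.1(b,c), the shell law changes by $o(1)$ in TV. Also $\theta_N$ changes by $o(1)$, and (7) persists.

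The new $q$ is constant along a $k$-dimensional subspace, orthogonal to $\beta$, of the span of these eigenvectors. We use an eigenbasis containing a basis of that subspace, and call those $k$ registers **spare**. They are independent standard Gaussians under the shell law.

### Step 2: Reduction to a thick shell

We show that, along a subsequence, there is a fixed $\eta>0$ with the following property. If $\delta<\eta$, a map of cost $2\nu D+o(D)$ takes $\mathrm{Sh}(q,\eta)$ to within $\varepsilon+o(1)$ of $\mathrm{Sh}(q,\delta)$.

*A transversal vector field.* Let $J$ contain the index $1$ and the $\lceil\nu D\rceil$ non-spare indices with the largest values of $2\alpha_i^2+4\beta_i^2$. Let $v(z)=Hz+b$ have components $\Delta_iz_i+\beta_i$ for $i\in J$, and zero components otherwise. Here $\Delta_i$ is $\alpha_i$ rounded as in Lemma A.4. For $z\sim\mathrm{Sh}(q,\eta)$,
$$v\cdot\nabla q=2\sum_{i\in J}(\alpha_iz_i+\beta_i)^2+o_P(1).$$
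We claim that this exceeds $1/M$ with probability close to one when $M$ is large, uniformly in small $\eta$.

If $\alpha_1\to0$, the main term has Gaussian mean at least $\nu/4$ and variance $O(\alpha_1^2)$, so Lemma B.1(c) applies. Otherwise we may assume that $\alpha_1$ is bounded below. The density of $z_1$ is $\varphi(z_1)f(-h(z_1))/I(q,\eta)$, where $h(z_1)=\alpha_1(z_1^2-1)+2\beta_1z_1$ and $f$ is the density of the rest of $q+\eta G$. Where $|\alpha_1z_1+\beta_1|\le\alpha_1/2$, we have $-h\ge3\alpha_1/4$. Lemma B.1(a) bounds the density there, which proves the claim.

*The map.* Let $\zeta$ be a spare register and let $z$ now denote all the others. Put $t=\sigma\zeta$, with $\sigma$ small. Define $W$ by $z=W+tv(W)$. Then $v(W)=(I+tH)^{-1}v(z)$. Set
$$\mathcal P(s)=q(W+sv(W))=A_0+A_1s+A_2s^2.$$
The coefficients are quadratic polynomials in the non-spare coordinates of $W$. Let $\hat t(W)$ be the result of $\lceil\log D\rceil$ iterations of $s\mapsto-(A_0+A_2s^2)/A_1$, starting from $0$. With $\Lambda=\delta/\eta$, the output is
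$$t'=\hat t+\Lambda(t-\hat t),\qquad z'=W+t'v(W),\qquad\zeta'=t'/\sigma.$$
By Lemmas A.2 and A.4, this map costs $2\nu D+o(D)$ on the set where $A_1>0$ and $|t|,|t'|<\frac12$.

*The error.* Put $H_t=(I+tH)^{-1}H$. By Lemma B.1(c) and the claim, we can choose $M$, independent of small $\sigma$ and $\eta$, so that the following hold with probability at least $1-\varepsilon/2$:
$$|\zeta|,\ \ |q(z)|/\eta,\ \ |v(z)|,\ \ |\nabla q(z)|,\ \ |z\cdot v(W)-\operatorname{tr}H_t|\ \le M,\qquad v(z)\cdot\nabla q(z)\ge1/M.$$
For the fifth quantity, condition on $t$; it is then the absolute value of a centered quadratic in $z$ of bounded variance. We work on this event.

We have $\mathcal P(s)=q(z+(s-t)v(W))$ and $0\le A_2\le4\alpha_1M^2$. Choose $\sigma$ small in terms of $M$. On $|s|\le4\sigma M$ we then have $\mathcal P'\ge1/(2M)$, and the iterated map has Lipschitz constant at most $\alpha_1/3$.

Next take $\eta$ small in terms of $M$ and $\sigma$. Then $\mathcal P$ has a root $t_*$ with $|t-t_*|\le2M^2\eta\le\sigma M$. The iterates stay in $|s|\le4\sigma M$, and (7) gives
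$$|\hat t-t_*|\le\alpha_1/D=o(\delta).$$
Thus $t'-t_*=\Lambda(t-t_*)+o(\delta)$. With constants depending on $M$ and $\sigma$, this implies
$$t'-t=O(\eta),\qquad\zeta'-\zeta=O(\eta),\qquad q(z')/\delta=q(z)/\eta+O(\eta)+o(1).$$
The Jacobian of the whole map is $\Lambda\det(I+(t'-t)H_t)$, and
$$\log\frac{\varphi_{n-1}(z')\det(I+(t'-t)H_t)}{\varphi_{n-1}(z)}=-(t'-t)\big(z\cdot v(W)-\operatorname{tr}H_t\big)+O(\eta^2)=O(\eta).$$
The normalizing constants have ratio $1+O(\eta)$. So $R=1+O(\eta)+o(1)$ on our event, and (2) completes the step.

From now on $\delta\ge\eta$. Increasing $\delta$ has only increased the total variance.

### Step 3: Pairing the eigenvalues

Since $\delta\ge\eta$, the function $w_\delta$ has a fixed Lipschitz constant. A sufficiently small $L^2$ change of $q$ therefore changes the shell law by as little as we wish.

Let $\delta$, and $\alpha_i,\beta_i$ for each fixed $i$, converge. Choose a large fixed $r\geq1$, and $r_D\to\infty$ with $r_D=o(D)$, so that $\sum_{r<i\le r_D}\alpha_i^2$ is as small as required. Replace these eigenvalues by zero. Let $u$ denote the first $r$ registers, and let $q_*(u)$ be the limit of their contribution to $q$. In the diffuse case $q_*$ is linear. We also replace $\delta$ by its limit.

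Call the non-spare indices beyond $r_D$ the *bulk*. Their eigenvalues tend to zero uniformly. Pair the $N$ largest with the $N$ smallest, and call the unpaired indices the *middle*. If the bulk has at most $2N$ elements, use fewer pairs and leave one or two in the middle. Let $s$ be the mean of the middle eigenvalues. The upper and middle indices make up at least half of the bulk, so $s=O(D^{-1/2})$. Put
$$q_0(z)=\sum_{i\text{ middle}}(\alpha_i-s)z_i^2 .$$
This is centered, and $\operatorname{Var}q_0\le\theta_N(\alpha)+o(1)$.

For each pair, write $\alpha_i-s=A^2$ and $s-\alpha_j=B^2$. The rank-one matrix
$$(Ae_i+Be_j)(Ae_i-Be_j)^T$$
has quadratic form $(\alpha_i-s)z_i^2+(\alpha_j-s)z_j^2$. Let $K$ be the sum of these matrices. After a rotation in each plane, $K$ has at most $N$ nonzero rows, of the form required in Lemma A.4. Round their diagonal entries as required there.

Reserve one spare register $x$, and let $W$ denote all registers other than $u$ and $x$. On these, put $H=sI+K$ and
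$$q_1(W)=W^THW-\operatorname{tr}H+2\beta\cdot W,$$
where $\beta$ is now restricted to $W$. Then $\|H\|=O(1)$ and $\|H\|_{\rm op}\to0$. Only $o(D)$ registers lie outside the bulk, so $q=q_*+q_0+q_1+o(1)$ in $L^2$.

On the middle, $H$ is scalar and $q_0$ is traceless. Hence $q_0$ and $q_1$ are uncorrelated. By (3), they tend to independent centered Gaussians, with variances $\theta$ and $\sigma^2$, say. A small change of $\beta$ ensures $\sigma>0$.

Let $v(W)=HW+2\beta$ and $W'=W+tv(W)$. Writing $\varphi$ also for the Gaussian density of $W$, we have, uniformly for bounded $t$,

$$\begin{gathered}q_0(W')=q_0(W)+o_P(1),\qquad q_1(W')=q_1(W)+\sigma^2t+o_P(1),\\ \log\frac{\varphi(W')\det(I+tH)}{\varphi(W)}=-t\,q_1(W)-\tfrac12\sigma^2t^2+o_P(1).\end{gathered} \tag{8}$$

To check this, note that $v\cdot\nabla q_0$, $v\cdot\nabla q_1$ and $|v|^2$ have variances tending to zero. Their means are $0$, $\operatorname{Var}q_1$ and $\|H\|^2+4|\beta|^2$. The coefficients of $t^2$ in $q_0(W')$ and $q_1(W')$ are $o(1)|v|^2$. Finally,
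$$\log\det(I+tH)=t\operatorname{tr}H-\tfrac12t^2\operatorname{tr}H^2+o(1),\qquad\operatorname{Var}q_1=\|H\|^2+\operatorname{tr}H^2+4|\beta|^2 .$$

### Step 4: Building the thick shell

For $z\in\mathbb R$ define the probability density
$$\pi(u,x\mid z)=\frac{\varphi_r(u)\,w_\sigma(x)\,w_\delta(q_*(u)+z+x)}{m(z)},$$
where $m(z)$ is the normalizing constant. This family does not depend on $D$, and it is TV-continuous in $z$.

Fix $\lambda\in\mathbb R$, to be chosen in Step 5, and put $\psi(z)=e^{\lambda z}/\mathbb Ee^{\lambda q_0}$. For large $D$, the law $\psi(q_0(W))\varphi(W)$ is Gaussian. Since $\psi(q_0)$ is bounded in $L^2$, (8) holds under it as well. By Lemmas A.2 and A.3, with $q_0(W)$ as control, we can approximate
$$\psi(q_0(W))\,\varphi(W)\,\pi(u,x\mid q_0(W))$$
to within $\varepsilon$ at a cost independent of $D$.

The register $x$ now holds the value that $q_1$ should take. Apply three maps.

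1. Replace $x$ by $\tau=(x-q_1(W))/\sigma^2$, which is $O_P(1)$.
2. Replace $W$ by $W+\tau KW+2\tau\beta$, using Lemma A.4 and a linear map. Then divide all registers by $1-s\tau$, which is free. The registers now hold $t=\tau/(1-s\tau)$, $W'=W+tv(W)$ and $u'=(1+st)u$.
3. Replace $t$ by $\xi=(q_1(W')-\sigma^2t)/\sigma$.

The cost is $N+o(D)$, and the absolute Jacobian is $(1+o_P(1))\det(I+tH)/\sigma$. By (8), $q_1(W')=x+o_P(1)$ and $\xi=q_1(W)/\sigma+o_P(1)$. The last line of (8) then gives
$$\varphi(W')\det(I+tH)\,\varphi(\xi)/\sigma=(1+o_P(1))\,\varphi(W)\,w_\sigma(x).$$

The target density is $\varphi_r(u')\varphi(\xi)\varphi(W')\,w_\delta\big(q_*(u')+q_0(W')+q_1(W')\big)$ divided by a constant. That constant tends to $\bar m=\int m\,d\mathcal N(0,\theta)$. Hence
$$R=\frac{m(q_0(W))}{\bar m\,\psi(q_0(W))}+o_P(1).$$
Under the input law, $q_0\Rightarrow\mathcal N(\lambda\theta,\theta)$. So the error term in (2) tends to

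$$\mathrm{TV}\big(\mathcal N(\lambda\theta,\theta),\,Q\big),\qquad dQ=\frac m{\bar m}\,d\mathcal N(0,\theta). \tag{9}$$

### Step 5: Evaluating the error

The limiting total variance is at least $1$, apart from the arbitrarily small changes in Step 3. Rescale it to $1$. Up to those changes, this does not increase $\theta$. Now $m(-z)$ is the density of the convex quadratic $q_*+\sigma G+\delta G'$, which has variance $1-\theta$.

In the diffuse case this variable is Gaussian, so $Q=\mathcal N(0,\theta(1-\theta))$. With $\lambda=0$, the error (9) equals $\Psi(\theta)$. This proves the upper bound in (b).

For (a) we may assume $0<\theta\le\frac12$. Take $\lambda=m'(0)/m(0)$, which is bounded by Lemma B.1(a). Put $h(z)=m(z)e^{-\lambda z}/m(0)$. The same lemma gives $h=1+O(z^2)$ on a fixed neighborhood of $0$. After enlarging $C$, both $h$ and $1/h$ are at least $1-Cz^2$ on the whole line. Therefore
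$$\frac{d\mathcal N(\lambda\theta,\theta)}{dQ}(z)=\frac{\int h\,d\mathcal N(\lambda\theta,\theta)}{h(z)}\ge1-C\theta-Cz^2.$$
The law $Q$ is that of $\sqrt\theta\,G''$ given $q_*+\sigma G+\delta G'+\sqrt\theta\,G''=0$. Lemma B.1(c) gives $\int z^2\,dQ\le C\theta$. So (9) is at most $C\theta$.

Letting the tolerances tend to zero, and replacing $\nu$ by $\nu/3$, completes the proof of Theorem 3.3. ∎

## F Proof of Theorem 3.4

**The worst spectrum.** We first show that $\theta_N(\alpha)\le\vartheta(\gamma)$ for $\gamma=N/D<\frac12$. Divide all eigenvalues by $\alpha_{N+1}$, and let $xD$ be the sum of squares of those with $N<i\le D-N$. These lie in $[0,1]$, so their sum is at least $xD$. The sum of all squares is at least $(\gamma+x)D$. Since $2\|\alpha\|^2\le1$ before the division, we obtain, with $p=\gamma+x$,
$$\theta_N(\alpha)\le\frac{x-x^2/(1-2\gamma)}{\gamma+x}=\frac{1-p-\gamma(1-\gamma)/p}{1-2\gamma}\le\vartheta(\gamma).$$
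For $\gamma>0$, equality in the last step holds at $p=\sqrt{\gamma(1-\gamma)}$.

To attain the bound, take $c=0$. Let $\alpha$ be proportional to a projection of rank $k$, plus a negligible positive multiple of the identity. If $N/D\to\gamma\in(0,\frac12)$, choose $k/D\to\sqrt{\gamma(1-\gamma)}$. If $N/D\to0$, choose $N+1\ll k\ll D$. These Bingham sequences are diffuse, and $\theta_{N+1}(\alpha)\to\vartheta(\gamma)$.

**Parts (c) and (d).** The lower bounds follow from these examples and Theorem 3.3(b); at $\gamma=\frac12$ they are trivial. The upper bounds are trivial at $\gamma=0$. For $\gamma>0$, apply Theorem 3.3 with $N-\lceil\nu D\rceil$ in place of $N$, and let $\nu\to0$. Use the continuity of $\vartheta$ and the inequality $\vartheta(\gamma)\le1-2\gamma$.

**Part (a).** By (c), $E(D,\lfloor D/2\rfloor)\le\varepsilon$ for all but finitely many $D$. Proposition D.3 covers the remaining dimensions.

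**Part (b).** Take $c$ along the last axis. Under the law of $[Z+c]$, the direction $[x']$ is uniform and independent of
$$r=\frac{x_D}{|x'|}=\frac{|c|+G}{\chi_n},$$
where $\chi_n$ is a chi variable independent of $G$. The uniform law is the case $c=0$. By Proposition 3.1, a translation of $r$ and a kink at $r=0$ each cost at most one. So an increasing piecewise linear map of $r$ with $m$ breakpoints costs at most $2m+1$, in every dimension.

Put $\xi=\sqrt2(\chi_n-\sqrt n)$. An increasing affine image of $r$ has the form
$$\frac{G\cos b-\xi\sin b}{1+\xi/\sqrt{2n}},\qquad b\in[0,\tfrac\pi2].$$
Any sequence of parameters has a subsequence along which $b$ converges and $n$ is constant or tends to infinity. Along it, the law of $(G,\xi)$ converges in TV. The displayed functions converge in $C^1_{\rm loc}$ to a function with nonvanishing gradient. Their laws therefore converge in TV, by a local change of variables.

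Thus, up to affine maps, all the laws of $r$ have a finite $\varepsilon/3$-net. Any two members of the net are joined, to within $\varepsilon/3$, by an increasing piecewise linear map: approximate each by a histogram that is positive on an interval, and match quantiles. Only finitely many such maps are needed, so their cost is bounded in terms of $\varepsilon$ alone. ∎
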